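# Characterizing the Long-Horizon Controllability That Local Controllers Can Attain

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained controllability volume of Conger, Lin, Wierman and Mazumdar is often unaffected by locality constraints, but it lets the closed-loop map depend on the entire initial state. We ask how the volume scales with the horizon when a single controller, possibly nonlinear, must respect locality for all initial states. Consider an invertible network that has matched actuation and is observable from every node. Under a condition on the locality radii, we determine this volume up to a constant factor from the smallest neighborhood minor of a Gramian. If the modes are also in general position, a local controller can exploit the natural decay of at most $b$ of them, where $b$ is the size of the smallest effective neighborhood. Every further stable mode costs an exponential factor, and linear controllers are optimal up to a constant. We give two-sided bounds for localizable underactuated networks. Without the observability assumption, the decay exponent can be the broadcast rate of any index coding problem on a digraph, and nonlinear controllers can be exponentially better than linear ones.

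## 1 Introduction

The designer of a power grid or traffic network must decide how far a disturbance may spread. A small containment radius simplifies the controller and protects distant nodes, but it consumes control effort. When no cost function is available, a standard way to compare designs is the volume of states that can be controlled with unit energy [12].

Conger, Lin, Wierman and Mazumdar [1] extended this volume to systems with locality and delay constraints, using system level synthesis (SLS) [2]. Building on Li and Amo Alonso [3], they gave a rank condition under which the constraints cost no volume. They point out that their closed-loop map is selected after the initial state is known. Different states in their ellipsoid may therefore need different controllers, and selecting among these may need global information.

For a single controller, the closest results are near-optimality bounds for localized LQR, including those of Shin et al. [4] and the recent containment result of Zhou and Matias [5]. These bound the additional cost caused by disturbances of fixed size. At long horizons, however, the volume is dominated by large states that decay by themselves and cost a centralized controller almost nothing. This leads to our question: *how many decaying modes can one localized controller take advantage of?*

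**Contributions.** We define the volume $Y_{\rm loc}$ attainable by one possibly nonlinear controller. For invertible dynamics we prove the following.

- For any feasible support constraints, $Y_{\rm loc}$ has a closed-form upper bound. This yields an exact test for whether the volume of [1] is attainable (Theorem 1, Corollary 1).
- Under matched actuation, observability from every node and a radius condition, one Gramian minor determines $Y_{\rm loc}$ up to a factor independent of the horizon $T$ (Theorem 2).
- If the modes are also in general position, the fraction of the centralized volume that survives is of order $\prod_{k>b}\min(1,|\lambda_k|)^T$. Here the eigenvalues are ordered by increasing modulus, and $b$ is the smallest effective neighborhood size (Theorem 3). The measure of [1] reports no loss for these systems.
- On a family of acyclic networks, the decay exponent equals the index coding broadcast rate (Theorem 4).

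The minimum over nodes in Theorem 2 is analogous to the multicast theorem of network coding [7], and its lower bound uses a Gilbert–Varshamov packing. Park and Sahai [6] previously connected network coding to a different control problem, decentralized stabilization.

**Notation.** The state dimension is $n$, and $[n]=\{1,\dots,n\}$. We write $x[J]$ for a subvector and $X[J]$ for a principal submatrix. An empty determinant is one. The matrix $A^T$ is a power and $A^\top$ is a transpose. Norms are Euclidean, including norms of signals. Volume is normalized so that the unit ball has volume one. The relations $\lesssim$ and $\asymp$ hold for all large $T$, with constants that may depend on the system and radii but not on $T$. The letter $K$ denotes such a constant.

## 2 Motivation & Background

### 2.1 Classical controllability

Throughout, the system is
$$x(t+1)=Ax(t)+Bu(t),$$
with $A$ invertible and $(A,B)$ controllable. An input steers $x_0$ to $x(T)=0$ exactly when $x_0=-\sum_{t<T}A^{-t-1}Bu(t)$. Define the backward Gramian
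$$\Sigma_T=\sum_{t=1}^{T}A^{-t}BB^\top (A^{-t})^\top .$$
When it is invertible, the least steering energy is $x_0^\top\Sigma_T^{-1}x_0$. The determinant $V_c$ of the usual controllability Gramian satisfies $\sqrt{V_c}=|\det A|^T\sqrt{\det\Sigma_T}$.

By Cayley–Hamilton, $A^{-T-1}B$ is a combination of the preceding $n$ matrices $A^{-t}B$, with coefficients independent of $T$. Cauchy–Schwarz then gives
$$\Sigma_T\preceq\Sigma_{T+1}\preceq K\Sigma_T\qquad(T\ge n).\tag{1}$$

### 2.2 Constrained controllability

SLS writes $x(t)=\phi_x(t)x_0$ and $u(t)=\phi_u(t)x_0$. The pair $\phi$ is *feasible* if
$$\phi_x(0)=I,\qquad \phi_x(t+1)=A\phi_x(t)+B\phi_u(t),\qquad \phi_x(T)=0,$$
and the entries forbidden by the support constraints vanish. These conditions separate over columns. When they are feasible, column $i$ of the stacked matrix $\phi_u$ ranges over an affine space $\omega_i+\mathcal V_i$.

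For $U\subseteq[n]$, let $N_U=[\omega_i]_{i\in U}$ and let $P_U$ be the orthogonal projector onto $(\sum_{i\in U}\mathcal V_i)^\perp$. Define
$$Q_U=N_U^\top P_UN_U,\qquad Q=Q_{[n]},\qquad \phi_u^\star=P_{[n]}N_{[n]}.$$
Thus $\delta^\top Q_U\delta$ is the least energy of an input in $N_U\delta+\sum_{i\in U}\mathcal V_i$. Every such input steers $\delta$, extended by zeros, to the origin. Hence $Q_U\succ0$ and $Q\succeq\Sigma_T^{-1}$.

Conger et al. [1] set $h_c(x_0)=\min_{\phi\text{ feasible}}\|\phi_ux_0\|^2$. They show that $h_c(x_0)=x_0^\top Qx_0$ when $x_0$ has no zero entry, so that
$$Y_c:=\operatorname{vol}\{A^Tx_0:h_c(x_0)\le1\}=\frac{|\det A|^T}{\sqrt{\det Q}}.$$
The other matrices $Q_U$ describe $h_c$ on vectors with support exactly $U$. These vectors form a null set and do not affect $Y_c$. They do restrict a single controller, because they occur as differences of initial states.

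## 3 Local Controllers

A **local law** is a Borel map $x_0\mapsto u(x_0)$ into input sequences with the following properties.

- $u(0)=0$, and every resulting trajectory has $x(T)=0$.
- If the entry $\phi_x(t)[k,i]$ is forbidden, then $x(t)[k]$ does not depend on $x_0[i]$. The same holds for $\phi_u$ and $u$.

Linear local laws are exactly the feasible closed-loop maps. Define
$$Y_{\rm loc}=\sup_{u}\ \operatorname{vol}\{A^Tx_0:\|u(x_0)\|\le1\},$$
where the supremum is over local laws. Define $Y_{\rm lin}$ by restricting it to linear ones.

To describe locality, partition the states and inputs into nodes, with $B=\operatorname{blkdiag}(B_j)$. A node may have no input. Draw an edge $k\to j$ when $k\neq j$ and $A_{jk}\ne0$. Let $I_j(\rho)$ contain the state coordinates of the nodes from which $j$ is reachable in at most $\rho$ hops.

Under **locality radii** $(r,r')$, the state of node $j$ may depend on $x_0[I_j(r)]$ and its input on $x_0[I_j(r')]$. We take $r\ge1$ and allow both common conventions: $r'=r$, as in [1], and $r'=r+1$. The **effective neighborhood** of $j$ is
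$$J_j=I_j(r)\cap\bigcap_{l:\,j\to l}I_l(r').$$
It contains the coordinates of $j$, and it equals $I_j(r)$ when $r'=r+1$.

We use three assumptions.

- **(M) Matched actuation.** Each $(A_{jj},B_j)$ is controllable, and $\operatorname{range}A_{jk}\subseteq\operatorname{range}B_j$ for $k\ne j$.
- **(O) Observability.** The system is observable from the state of each single node.
- **(R) Radius condition.** Either $r'=r+1$, or else $r'=r$, the nodes are scalar, and $A[\Omega_i^c,\partial\Omega_i]$ has full column rank for every $i$. Here $\Omega_i$ is the set of nodes reachable from $i$ in at most $r$ hops, and $\partial\Omega_i$ consists of those with an edge leaving $\Omega_i$.

**Example 1 (Matched systems).** Assumption (M) holds when $B=I$. It also holds for the swing equations in [1], where the coupling and the input both enter the frequency coordinate.

**Example 2 (Equal radii).** Take scalar nodes on an undirected graph with no cycle shorter than $2r+3$, such as a tree or a long ring. Each node outside $\Omega_i$ has at most one neighbor inside it. The columns in (R) are then nonzero and have disjoint supports, so (R) holds with $r'=r$.

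Theorems 2 and 3 cover two settings. Each specifies an inner neighborhood $J_j^-$ and an outer neighborhood $J_j^+$.

- **Setting I.** Assumptions (M) and (R) hold. Put $J_j^-=J_j^+=J_j$, and let $T_0$ be the largest node dimension.
- **Setting II.** The actuation is arbitrary, radii $(r_0,r_0)$ are feasible at some horizon $T_0$, and $r>r_0$. Put $J_j^-=I_j(r-r_0-1)$ and $J_j^+=I_j(r)$.

## 4 Results

Theorem 1 compares $Y_{\rm loc}$ with $Y_c$ at any horizon. Theorem 2 expresses $Y_{\rm loc}$ through the Gramian, and Theorem 3 evaluates that expression through the eigenvalues. Theorem 4 shows what can happen when (O) fails.

### 4.1 Connection to constrained controllability

**Lemma 1.** *If $u$ is a local law and $x-x'$ is supported in $U$, then*
$$u(x)-u(x')\in N_U(x-x')[U]+\sum_{i\in U}\mathcal V_i.$$

*Proof.* Suppose first that $x-x'=\delta e_i$ with $\delta\ne0$. Subtract the two trajectories and divide by $\delta$. The result is a trajectory from $e_i$ to zero that vanishes wherever column $i$ must vanish. Its input therefore lies in $\omega_i+\mathcal V_i$. In general, change one coordinate at a time and add. ∎

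**Theorem 1.** *For any feasible support constraints,*
$$Y_{\rm loc}\le Y_c\,\min_{U\subseteq[n]}\sqrt{\frac{\det Q[U]}{\det Q_U}}.$$

*Proof.* Fix a local law and put $S=\{x:\|u(x)\|\le1\}$. Lemma 1 with $x'=0$ gives
$$u(x)\in N_{[n]}x+\textstyle\sum_i\mathcal V_i.\tag{2}$$
Thus $S$ lies in the ellipsoid $\{x^\top Qx\le1\}$, which settles the case $U=\emptyset$.

Otherwise write $x=(z,y)$ with $z=x[U]$, and let $q(y)$ be the minimum of $x^\top Qx$ over $z$. Take $x=(z,y)$ and $x'=(z',y)$ in $S$. Averaging (2) shows that $(u(x)+u(x'))/2$ has energy at least $q(y)$. Lemma 1 and the parallelogram identity give
$$(z-z')^\top Q_U(z-z')\le\|u(x)-u(x')\|^2\le4(1-q(y)).$$

By the isodiametric inequality, a set of Euclidean diameter at most $2R$ has no more volume than a ball of radius $R$. Apply this in the norm defined by $Q_U$. A nonempty slice of $S$ over $y$ then has normalized $|U|$-dimensional volume at most
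$$(1-q(y))^{|U|/2}/\sqrt{\det Q_U}.$$
The corresponding slice of the ellipsoid has volume $(1-q(y))^{|U|/2}/\sqrt{\det Q[U]}$. Integrating over $y$ proves the bound. ∎

**Corollary 1.** *For feasible constraints, $Y_{\rm loc}=Y_c$ if and only if $\phi_u^\star$ is the input part of a feasible map. In that case $Y_{\rm lin}=Y_c$ as well.*

*Proof.* If $\phi_u^\star$ is feasible, it attains $Y_c$. Otherwise some column $\phi_u^\star e_i$ lies outside $\omega_i+\mathcal V_i$. That column is the unique least-norm point of the larger space $\omega_i+\sum_k\mathcal V_k$. Hence $Q[\{i\}]<Q_{\{i\}}$, and Theorem 1 gives $Y_{\rm loc}<Y_c$. ∎

This qualifies the remark in [1] about finding the minimizing gains locally. Each iteration of the algorithm proposed there uses only neighboring nodes, but repeated iterations carry information beyond the locality radius.

### 4.2 Computing the attainable volume

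We need two lemmas, which are proved in Appendices A and B. Part (b) of the first is an instance of the losslessness phenomenon of [1, 3].

**Lemma 2.** *(a) In Setting I or II, the state of node $j$ vanishes identically in every feasible column $i\notin J_j^+$.*

*(b) Under (M), the constraints are feasible once $T$ is at least the largest node dimension. Then $Q=\Sigma_T^{-1}$ and $Y_c=\sqrt{V_c}$.*

Put $T'=T-T_0$. A **plan** $p=(\xi,\nu)$ is a state and input trajectory of the unconstrained network that is zero from time $T'$ onward. The next lemma lets each node follow its own plan for the whole network.

**Lemma 3.** *In Setting I or II, suppose each node $j$ selects a plan $p^j$ as a Borel function of $x_0[J_j^-]$, and selects the zero plan at the origin. Then there is a local law such that, for every $x_0$ and every plan $p=(\xi,\nu)$,*
$$\|u(x_0)\|\le K\Big(\|\nu\|+\|x_0-\xi(0)\|+\sum_j\|p^j-p\|\Big).\tag{3}$$
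*The constant is independent of the selections. The law is linear if the selections are linear.*

**Theorem 2 (Gramian Formula).** *Assume (O). In Setting I or II,*
$$|\det A|^T\min_j\sqrt{\det\Sigma_T[J_j^-]}\ \lesssim\ Y_{\rm loc}\ \lesssim\ |\det A|^T\min_j\sqrt{\det\Sigma_T[J_j^+]}.$$
*In particular, in Setting I,*
$$Y_{\rm loc}\asymp|\det A|^T\min_j\sqrt{\det\Sigma_T[J_j]},\qquad\text{whereas}\qquad Y_c=|\det A|^T\sqrt{\det\Sigma_T}.$$

*Proof. Upper bound.* Fix $j$, put $U=[n]\setminus J_j^+$, and let $C_j$ extract the state of node $j$. Take $\delta$ supported in $U$ and an input $u\in N_U\delta[U]+\sum_{i\in U}\mathcal V_i$. By Lemma 2(a), the resulting trajectory keeps node $j$ at zero. Therefore
$$C_jA^t\delta=-\sum_{s<t}C_jA^{t-1-s}Bu(s),\qquad 0\le t<n.$$
Assumption (O) gives $\|\delta\|\le K\|u\|$, so $\det Q_U\gtrsim1$. By Theorem 1, Jacobi's complementary minor identity and $Q^{-1}\preceq\Sigma_T$,
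$$\frac{Y_{\rm loc}^2}{|\det A|^{2T}}\lesssim\frac{\det Q[U]}{\det Q}=\det\big(Q^{-1}[J_j^+]\big)\le\det\Sigma_T[J_j^+].$$

*Lower bound.* We construct a large set of initial states that every node can tell apart. Fix $0<\eta<1$ with $2K\eta\le1$, where $K$ is the constant in (3). Let
$$\mathcal E=\{c:c^\top\Sigma_{T'}^{-1}c\le\eta^2\}.$$
Choose a maximal set $\mathcal C\subseteq\mathcal E$ containing zero such that
$$\|(c-c')[J_j^-]\|\ge2\quad\text{for every $j$ and all distinct }c,c'\in\mathcal C.$$
This set is finite by compactness. By maximality, $\mathcal E$ is covered by the cylinders $\{x:\|(x-c)[J_j^-]\|<2\}$, as $c$ and $j$ vary.

The uniform density on $\mathcal E$ is at most a dimensional constant times the density of a centered Gaussian with covariance $\eta^2\Sigma_{T'}$. The marginal of that Gaussian on $J_j^-$ has density at most $K\det(\Sigma_{T'}[J_j^-])^{-1/2}$. Each cylinder therefore covers at most a constant multiple of this fraction of $\mathcal E$. It follows that
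$$|\mathcal C|\gtrsim\min_j\sqrt{\det\Sigma_{T'}[J_j^-]}.$$

Node $j$ looks for $c\in\mathcal C$ with $\|(x_0-c)[J_j^-]\|<1$. There is at most one. If it exists, the node selects the minimum-energy plan starting at $c$. Otherwise it selects the zero plan.

When $\|x_0-c\|\le\eta$, all nodes select the plan of $c$, and (3) gives $\|u(x_0)\|\le2K\eta\le1$. These balls are disjoint, so $Y_{\rm loc}\ge|\det A|^T\eta^n|\mathcal C|$. Finally, (1) lets us replace $T'$ by $T$. ∎

### 4.3 Counting the usable modes

We say that $A$ is in **general position** if its eigenvalues are distinct, none has modulus one, and every square submatrix of its eigenvector matrix is nonsingular. This implies (O) by the eigenvector test for observability. The next lemma, proved in Appendix C, shows that the condition is typical.

**Lemma 4.** *Fix a strongly connected digraph on $[n]$. Almost every real matrix supported on its edges and the diagonal is invertible and in general position.*

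Order the eigenvalues so that $|\lambda_1|\le\dots\le|\lambda_n|$, keeping conjugate pairs adjacent.

**Theorem 3 (Number of Usable Modes).** *Let $A$ be in general position. In Setting I or II, put $b^\pm=\min_j|J_j^\pm|$. Then*
$$\prod_{k>b^-}\min(1,|\lambda_k|)^T\ \lesssim\ \frac{Y_{\rm lin}}{\sqrt{V_c}}\ \le\ \frac{Y_{\rm loc}}{\sqrt{V_c}}\ \lesssim\ \prod_{k>b^+}\min(1,|\lambda_k|)^T.$$
*In particular, in Setting I, with $b=\min_j|J_j|$,*
$$Y_{\rm lin}\asymp Y_{\rm loc}\asymp Y_c\prod_{k>b}\min(1,|\lambda_k|)^T.$$

In Setting I, locality therefore costs a bounded factor exactly when $A$ has at most $b$ stable eigenvalues. Unstable modes contribute nothing to the exponential loss.

*Proof.* Put $g_a=\prod_{k\le a}\max(1,|\lambda_k|^{-1})$. It suffices to prove
$$Y_{\rm loc}\lesssim|\det A|^Tg_{b^+}^T,\qquad Y_{\rm lin}\gtrsim|\det A|^Tg_{b^-}^T,\qquad \det\Sigma_T\asymp g_n^{2T}.\tag{4}$$

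*First estimate.* Let $W=[w_1,\dots,w_n]$ be an eigenvector matrix and put $X=W^{-1}\Sigma_T(W^{-1})^*$. Summing a geometric series gives $X[k,k]\lesssim\max(1,|\lambda_k|^{-2T})$. A positive semidefinite matrix satisfies $X\preceq n\operatorname{diag}X$. The Cauchy–Binet formula therefore gives
$$\det\Sigma_T[J]\lesssim g_{|J|}^{2T}\quad\text{for every }J.\tag{5}$$
Now apply Theorem 2.

*Second estimate.* Let $m$ be the smaller of $b^-$ and the number of stable eigenvalues. We choose a real $m$-dimensional subspace $V$ of the stable subspace on which every map $v\mapsto v[J_j^-]$ is injective.

If $\{\lambda_1,\dots,\lambda_m\}$ is closed under conjugation, take the corresponding real invariant subspace. Injectivity follows from general position.

Otherwise $\lambda_{m+1}=\bar\lambda_m$. Let $V_0$ be the real invariant subspace of the first $m-1$ eigenvalues, and let $\Pi=\operatorname{span}(\operatorname{Re}w_m,\operatorname{Im}w_m)$. By general position, for each $j$ the vectors $w\in\Pi$ with $w[J_j^-]\in V_0[J_j^-]$ form a proper subspace of $\Pi$. Choose $w$ outside these finitely many subspaces and put $V=V_0+\mathbb Rw$.

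In both cases, the exterior product of a basis of $V$ is a combination of at most two eigenvectors of $\bigwedge^mA$. Their eigenvalues have modulus $|\lambda_1\cdots\lambda_m|=1/g_{b^-}$. Hence, for fixed $\eta>0$, the set
$$\mathcal D=\{v\in V:\|A^{T'-n}v\|\le\eta\}$$
has $m$-dimensional volume $\gtrsim g_{b^-}^T$.

For $v\in V$, let the plan $p(v)$ start at $v$, use zero input until time $T'-n$, and then apply a fixed linear $n$-step steering law. Its input has norm at most $K\|A^{T'-n}v\|$. Since $v$ lies in the stable subspace, also $\|p(v)\|\le K\|v\|$.

Choose linear maps $L_j:\mathbb R^{J_j^-}\to V$ with $L_j(v[J_j^-])=v$ for $v\in V$. Node $j$ selects $p^j=p(L_j(x_0[J_j^-]))$. If $x_0=v+e$ with $v\in\mathcal D$, $e\in V^\perp$ and $\|e\|\le\eta$, then
$$\|p^j-p(v)\|=\|p(L_j(e[J_j^-]))\|\le K\eta.$$
For small fixed $\eta$, Lemma 3 gives a linear local law with energy at most one on all these states. Their volume is $\gtrsim g_{b^-}^T$.

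*Third estimate.* The upper bound is (5). For the lower bound, let $V$ be the whole stable subspace, and steer $v$ and $e$ separately without constraints. The same count gives $\sqrt{\det\Sigma_T}\gtrsim g_n^T$. This proves (4). ∎

**Remark (Delays cost a bounded factor).** On a strongly connected network, replace locality by an actuation delay $\tau$ and a communication speed $v\ge1$. The latter means that node $j$ may depend on $x_0[I_j(\lfloor vt\rfloor)]$ at time $t$. Apply zero input until $t_0=\max(\tau,n)$, and then use the centralized minimum-energy law. This is feasible and has volume $|\det A|^{T-t_0}\sqrt{\det\Sigma_{T-t_0}}$, so (1) gives $Y_{\rm lin}\asymp\sqrt{V_c}$. In the experiments of [1], delay reduces $Y_c$ while feasible locality does not. Under the assumptions of Theorem 3 with more than $b^+$ stable modes, a single controller eventually loses far more to locality than to any fixed delay.

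### 4.4 Networks that are not observable from every node

Under (O), each node must in effect identify the entire initial state. Without (O), different nodes need different parts of it, which leads to index coding.

Let $G$ be a loopless digraph on $[m]$, with out-neighborhoods $\mathcal N(i)$. A set $\mathcal C\subseteq\{0,\dots,q-1\}^m$ is *recoverable* if, for every $i$, any two of its words that agree on $\mathcal N(i)$ also agree at $i$. Let $a_q$ be the largest size of a recoverable set. Let $\chi_q$ be the least number of recoverable sets that cover all words. The *broadcast rate* [8] is
$$\beta(G)=\lim_{t\to\infty}t^{-1}\log_2\chi_{2^t}.$$
Translation modulo $q$ preserves recoverability, and covering by random translates gives $q^m/a_q\le\chi_q\le1+(q^m/a_q)\,m\ln q$. Since $a_q$ is nondecreasing, this yields the known relation with guessing games [8, 9]:
$$a_q=q^{m-\beta(G)+o(1)}.\tag{6}$$

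Let $\Gamma[i,k]=1$ if $k\in\mathcal N(i)$, and zero otherwise. Consider $3m$ scalar nodes $x=(s,y,z)$ with
$$A=\frac12\begin{bmatrix}I&0&0\\ I+\Gamma&I&0\\ \Gamma&I&I\end{bmatrix},\qquad B=I,\qquad r=r'=1.\tag{7}$$
The source $s_i$ reaches $z_i$ in two steps, but $z_i$ may depend only on the initial values $(z_i,y_i,s[\mathcal N(i)])$.

**Theorem 4.** *For every loopless digraph $G$, the system (7) satisfies*
$$Y_c=\sqrt{V_c}\asymp1,\qquad Y_{\rm loc}=2^{-\beta(G)T+o(T)}.$$
*When $G$ is the undirected pentagon, $Y_{\rm loc}=2^{-5T/2+o(T)}$, whereas $Y_{\rm lin}\le2^{-3T+o(T)}$.*

*Proof.* The first claim follows from Lemma 2(b) and stability. Since $(2A-I)^3=0$, we have $\|A^{\pm t}\|\le Kt^22^{\mp t}$ for $t\ge1$. Also $\det A=2^{-3m}$. Variables without a time argument denote initial values.

*Upper bound.* Fix a local law and put $S=\{x_0:\|u(x_0)\|\le1\}$. Then $S\subseteq[-R,R]^{3m}$ with $R=KT^22^T$. Two steps of the dynamics give, on $S$,
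$$\big|s_i+\ell_i(z_i,y_i,s[\mathcal N(i)])-4z_i(2)\big|\le K_0,\tag{8}$$
where $\ell_i$ is a fixed linear form and $K_0$ depends only on $G$. By locality, $z_i(2)$ is a function of the arguments of $\ell_i$. Thus two points of $S$ that agree on these arguments differ by at most $2K_0$ in $s_i$.

Fix $(y,z)$ and intersect that slice of $S$ with any translate of $(2K_0+1)\mathbb Z^m$. After relabeling, the intersection is a recoverable set over an alphabet of size $q=\lceil2R\rceil+1$. Averaging over translates bounds the volume of the slice by $Ka_q$. By (6),
$$Y_{\rm loc}\lesssim2^{-3mT}R^{2m}a_q=2^{-\beta(G)T+o(T)}.$$

*Lower bound.* Put $q=\lfloor2^T/T^3\rfloor$ and choose a recoverable set $\mathcal C$ of size $a_q$ containing zero. Round $s[\mathcal N(i)]$ to the nearest integers. If the result matches a word of $\mathcal C$, let $\hat s_i$ be entry $i$ of that word. Otherwise let $\hat s_i=0$.

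For $t<T$, let the sources follow their free trajectories. Let $y_i$ and $z_i$ follow the free trajectories they would have if $s_i$ were replaced by $\hat s_i$. Put $x(T)=0$ and $u(t)=x(t+1)-Ax(t)$.

The trajectory of $y_i$ depends only on $(y_i,s[\mathcal N(i)])$, and its input depends in addition on $s_i$. The trajectory and input of $z_i$ depend only on $(z_i,y_i,s[\mathcal N(i)])$. This is therefore a local law.

For $t<T-1$, the only nonzero inputs are $2^{-t-1}(\hat s_i-s_i)$ at the nodes $y_i$. Suppose that $\|s-c\|\le1/4$ for some $c\in\mathcal C$, and that $y,z\in[0,q]^m$. Then $\hat s=c$, so these inputs have total energy at most $1/48$. The final input has norm $O(T^22^{-T}q)=O(1/T)$. For large $T$ all these states have energy at most one. Hence
$$Y_{\rm loc}\gtrsim2^{-3mT}q^{2m}a_q=2^{-\beta(G)T+o(T)}.$$

*The pentagon.* Its broadcast rate is $5/2$ [10]. For a linear law, (8) confines each slice at fixed $(y,z)$ to a set $\{s:\|Ms-d\|_\infty\le K_0\}$. Here $M$ has unit diagonal, and its other nonzero entries lie on the edges of the pentagon.

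Put $\theta=M_{12}M_{21}$ and $\theta'=M_{23}M_{32}$. The principal minors on $\{1,2,4\}$, $\{2,3,5\}$ and $\{1,2,3\}$ are
$$1-\theta,\qquad1-\theta',\qquad1-\theta-\theta'.$$
The first plus the second minus the third equals one, so one of them has modulus at least $1/3$. Fixing the two coordinates outside that minor leaves a set of volume $O(1)$, uniformly in $M$. Each slice thus has volume $O(R^2)$, and $Y_{\rm lin}\lesssim2^{-15T}R^{12}=2^{-3T+o(T)}$. ∎

A recent preprint of Chen [11, Theorem 9] proves that deciding whether $\beta(G)<k$, given $G$ and an integer $k$, is undecidable. Combined with that result, Theorem 4 shows that no algorithm decides whether $\lim_TT^{-1}\log_2Y_{\rm loc}>-k$ for the systems (7).

## 5 Worked Examples

### 5.1 Chains and rings

Take $B=I$ and $r'=r$. On a bidirectional chain with $2\le r<n$, the smallest effective neighborhood has $b=r+1$ states. On a bidirectional ring with $n\ge2r+3$, it has $b=2r-1$.

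By Example 2 and Lemma 4, Theorem 3 applies to almost every choice of diagonal and edge weights. If $A$ is stable, then $Y_c$ converges to a positive constant, while
$$Y_{\rm loc}\asymp|\lambda_{b+1}\cdots\lambda_n|^T.$$
A chain with radius two can therefore exploit only its three fastest modes, regardless of its length.

### 5.2 A bound with explicit constants

The constants in Theorem 3 depend on the network. Theorem 1 shows that a loss can nevertheless appear at a horizon independent of network size.

Let $B=I$, and let $A$ be symmetric and invertible with a connected graph. Assume $\|A\|\le\alpha<1$ and that all edge weights are at least $\kappa>0$. Let $U$ consist of $m\ge2$ nodes at pairwise distances greater than $2r+2$, and take $T\ge r+1$.

For each $i\in U$, choose a node $j_i$ at distance $r+1$ from $i$. Then $A^{r+1}[j_i,i]\ge\kappa^{r+1}$, and $A^{r+1}[j_i,i']=0$ for the other $i'\in U$. Keeping all the nodes $j_i$ at zero at time $r+1$, from an initial state $\delta$ supported in $U$, requires
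$$\kappa^{r+1}\|\delta\|\le\Big\|\sum_{t\le r}A^{r-t}u(t)\Big\|\le\sqrt{r+1}\,\|u\|.$$
Thus $Q_U\succeq\kappa^{2r+2}I/(r+1)$. Also $Q=\Sigma_T^{-1}\preceq\alpha^{2T}I$. Theorem 1 gives
$$\frac{Y_{\rm loc}}{Y_c}\le\left(\frac{\sqrt{r+1}\;\alpha^T}{\kappa^{r+1}}\right)^{m}.$$
For fixed radius and bounded degree, $m$ can be taken proportional to $n$.

## 6 Concluding Remarks

A contained node must behave in the same way for all initial states that look alike in its neighborhood. Under the assumptions of Theorem 3, this limits the number of modes that can be left to decay freely, even when $Y_c$ equals the unconstrained volume.

The upper bounds in Theorems 2–4 use containment of the state. They do not apply to controllers that use local measurements but allow disturbances to spread. Two questions remain open: the exact exponent for underactuated networks, which Theorem 3 only brackets, and the exact exponent for equal radii when (R) fails.

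## Appendix A. Proof of Lemma 2

(a) If $J_j^+=I_j(r)$, the claim is the locality constraint itself. In the remaining case, the nodes are scalar and $r'=r$. A feasible column $i$ has zero states and inputs outside $\Omega_i$. The dynamics at those nodes give
$$A[\Omega_i^c,\partial\Omega_i]\;\phi_x(t)[\partial\Omega_i,i]=0\qquad(t<T).$$
By (R), the state also vanishes on $\partial\Omega_i$. Finally, $i\in J_j$ exactly when $j\in\Omega_i\setminus\partial\Omega_i$.

(b) Under (M), a trajectory of the isolated node $(A_{jj},B_j)$ extends to a network trajectory with all other states zero. To obtain it, apply the input $-B_l^\dagger A_{lj}x_j(t)$ at each $l$ with $j\to l$. Extending a linear steering law for each isolated node gives a feasible map $\phi^0$ with block diagonal $\phi_x^0$. Its horizon is the largest node dimension.

Every network trajectory is the sum of such extensions, where node $j$ uses the isolated input $u_j+\sum_{k\ne j}B_j^\dagger A_{jk}x_k$. If the trajectory starts and ends at zero, the input of extension $j$ lies in $\mathcal V_i$ for every coordinate $i$ of node $j$. Hence $\sum_i\mathcal V_i$ contains all inputs that steer zero to zero. The minimization defining $Q$ is therefore unconstrained, and $Q=\Sigma_T^{-1}$. ∎

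## Appendix B. Proof of Lemma 3

We splice the plans together and repair their disagreement. Repair of residuals by a local deadbeat controller is also used in [5].

Write $p^j=(\xi^j,\nu^j)$. Set $\hat x_j=\xi_j^j$ and $\hat u_j=\nu_j^j$, and define
$$d(0)=x_0-\hat x(0),\qquad d(t+1)=A\hat x(t)+B\hat u(t)-\hat x(t+1).$$
Since each plan obeys the dynamics,
$$d_j(t+1)=\sum_{k\to j}A_{jk}\big(\xi_k^k(t)-\xi_k^j(t)\big).\tag{9}$$
Thus $d(t)=0$ for $t>T'$. For any plan $p=(\xi,\nu)$,
$$\|\hat u\|\le\|\nu\|+\sum_j\|p^j-p\|,\qquad \|d\|\le\|x_0-\xi(0)\|+K\sum_j\|p^j-p\|.\tag{10}$$

*Setting I.* Take $\phi^0$ from Appendix A, extended by zero. By (9) and (M), $BB^\dagger d(t+1)=d(t+1)$. Therefore
$$x(t)=\hat x(t)+\phi_x^0(t)d(0),\qquad u(t)=\hat u(t)+\phi_u^0(t)d(0)-B^\dagger d(t+1)$$
is a trajectory from $x_0$ to zero. The state at $j$ depends only on $x_0[J_j]$. Its input depends only on the coordinates in $J_j$ and in the sets $J_k$ with $k\to j$. All of these lie in $I_j(r')$.

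*Setting II.* Take a feasible $\phi^0$ with radii $(r_0,r_0)$ and horizon $T_0$, extended by zero. Put
$$x(t)=\hat x(t)+\sum_{s=0}^t\phi_x^0(t-s)d(s),\qquad u(t)=\hat u(t)+\sum_{s=0}^t\phi_u^0(t-s)d(s).$$
This trajectory obeys the dynamics and starts at $x_0$. It vanishes at $T$ because $T-T'=T_0$. The signal $d_k$ depends only on $x_0[I_k(r-r_0)]$, and $\phi^0$ adds at most $r_0$ hops. The law is therefore local.

In both settings, $u-\hat u$ is obtained from $d$ by a linear map whose norm is bounded independently of $T$. Thus (10) gives (3). The construction is linear in $x_0$ and the plans, which gives $u(0)=0$ and the last assertion. ∎

## Appendix C. Proof of Lemma 4

The determinant and discriminant are nonzero polynomials in the permitted entries, as diagonal matrices show. Along each ray of matrices, only finitely many have an eigenvalue of modulus one. It remains to treat the eigenvector minors.

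Let $\mathcal X$ be the set of complex matrices with the permitted support and distinct eigenvalues. It is the complement of a proper algebraic subset of a complex vector space, so it is connected. Let $\widetilde{\mathcal X}$ be the covering space obtained by ordering the eigenvalues. We show that it is connected too.

Choose $D=\operatorname{diag}(d_1,\dots,d_n)\in\mathcal X$ so that, for every simple directed cycle $Z$, the polynomial $f_Z(\lambda)=\prod_{i\in Z}(\lambda-d_i)$ has $|Z|-1$ distinct critical values. Each condition is Zariski open. It is nonempty because $\lambda^k-k\lambda$ satisfies it for $k=|Z|$.

Adding weights with product $s$ on the edges of $Z$ gives the characteristic polynomial
$$\big(f_Z(\lambda)-s\big)\prod_{i\notin Z}(\lambda-d_i).$$
First raise all but one of these weights to one, which leaves the eigenvalues unchanged. Then move the last weight around loops, avoiding the finitely many values at which eigenvalues collide. A simple loop around a critical value transposes two roots of $f_Z-s$. These transpositions generate a transitive group, because the curve $f_Z(\lambda)=s$ is irreducible. They therefore generate all permutations of $Z$.

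Every edge of a strongly connected digraph lies on a directed cycle. The loops thus generate all permutations of $[n]$, and $\widetilde{\mathcal X}$ is connected.

Fix a row set $I$ and a column set $I'$ of the same size. Eigenvectors can be chosen holomorphically near each point of $\widetilde{\mathcal X}$, and the vanishing of their $(I,I')$ minor does not depend on that choice. The minor is nonzero at $D$ if the eigenvalues $d_i$, $i\in I$, are placed in the positions $I'$. By the identity theorem, it vanishes identically on no open subset of $\widetilde{\mathcal X}$. Near each real matrix in $\mathcal X$, and for each ordering, its real zeros therefore form a null set. A countable cover and a finite union over minors complete the proof. ∎
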